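# Exponential Lower Bounds for Accurate Sum-Product Algorithms with Multi-Linear Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A branch-free algorithm made of additions, subtractions and multiplications has multi-linear errors if it never multiplies two quantities that share a rounding error. Under stochastic rounding (SR), its error is then a martingale. Every efficient arithmetic circuit for a polynomial of polynomially bounded degree can be rewritten in this form at polynomial cost. We prove that such a rewriting cannot in general preserve accuracy.

We use the model of mean independent relative errors, and assume that the error of each multiplication has conditional variance at least $\sigma^2$. Consider the determinant of an $n\times n$ M-matrix given by its off-diagonal magnitudes and row sums, all in $[1,R]$, with $n$ large and $R$ at least a fixed power of $n$. An algorithm with multi-linear errors that obtains one correct bit in mean square needs $2^{\Omega(n)}$ operations, or $R^{\Omega(1)}$ operations, or a precision $\log_2(1/\sigma)$ of $\Omega(n\log R)$ bits. Each alternative is attained up to the implied constants. With non-linear errors, $O(n^3+n\log R)$ operations and $O(\log n)$ bits suffice.

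We also show that every polynomial-size determinant algorithm with multi-linear errors amplifies a rounding error by $\kappa^{n/4}$ on some positive definite matrix of condition number at most $\kappa$, once $\kappa$ exceeds a polynomial in $n$. Finally, we give an $O(n^4)$ determinant algorithm, with divisions, that is exactly unbiased under SR and has the usual error bound of Gaussian elimination.

## 1. Introduction

*Stochastic rounding* (SR) replaces a real number by one of its two floating-point neighbors, with probabilities that make the result exact on average. Successive rounding errors are then mean independent [3]. For many algorithms they combine into a martingale, so the result is unbiased and concentration inequalities apply. See [7] for a recent survey.

De Oliveira Castro, El Arar, Petit and Sohier [4] identified the structure behind these proofs. They call a directed acyclic graph (DAG) of additions, subtractions and multiplications *martingale-inducing* if the operands of a multiplication never share a rounding error. For such a DAG, they bound the relative error by a multiple of $\mathcal K\sqrt m\,u$. Here $u$ is the unit roundoff, $m$ is the length of the martingale, and $\mathcal K$ is a condition number that depends on the algorithm. Outside this class, a drift can appear. It has been bounded for variance computation [8], and it vanishes for ReLU networks whose activation signs are unaffected by rounding [2].

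One could hope to avoid the drift by rewriting the algorithm. In exact arithmetic this works. Martingale-inducing DAGs are, up to duplication of inputs, the multiplicatively disjoint circuits of Malod and Portier [16]. Their construction, combined with Strassen's elimination of divisions [21], turns any circuit of size $s$ for a polynomial of degree $d$ into a martingale-inducing DAG of size $(sd)^{O(1)}$. However, the Karatsuba example of [4] shows that two algorithms for the same problem can have very different values of $\mathcal K$. The question is therefore whether an accurate algorithm can always be replaced, at polynomial cost, by an accurate one with multi-linear errors.

This paper gives a negative answer. Our main example is the determinant $f_n$ of an M-matrix given by its off-diagonal magnitudes and row sums, all in $[1,R]$. The componentwise condition number of this problem is $n$ for all data. Table 1 lists four sum-product algorithms that evaluate it. We prove that, for large $n$ and for $R$ at least a fixed power of $n$, an algorithm with multi-linear errors cannot avoid all three of the large costs in the first three rows.

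| Errors | Operations | Bits of precision |
|---|---|---|
| multi-linear | $O(n^23^n)$ | $O(\log n)$ |
| multi-linear | $(nR)^{O(1)}$ | $O(\log (nR))$ |
| multi-linear | $O(n^4)$ | $O(n\log (nR))$ |
| non-linear | $O(n^3+n\log R)$ | $O(\log n)$ |

*Table 1. Sum-product algorithms that compute $f_n$ with relative error at most $1/2$.*

The lower bounds concern branch-free algorithms. They bound the sensitivity of the result to one rounding error, and hence $\mathcal K$, with no assumption on the arithmetic. To deduce a lower bound on the error itself, we assume that multiplications commit errors whose variance is bounded below. This excludes techniques that use exact products to simulate a higher precision (Remark 2.4).

Miller [18] proved the first lower bounds under a stability requirement, including a cubic bound for matrix multiplication. Demmel, Dumitriu, Holtz and Koev [6] study which polynomials have an accurate algorithm of any size. The instability of particular parallel determinant algorithms is well known [5]. Exponential bounds are known when subtraction is forbidden: Jerrum and Snir [13] proved one for $f_n$, Fomin, Grigoriev and Koshevoy [9] showed that division removes it, and Jukna and Seiwert [14] treated approximation by tropical circuits. We allow arbitrary subtractions and constants, and we require accuracy only on a bounded set of data. To our knowledge, no superpolynomial lower bound was known in this setting.

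Section 3 decomposes any accurate algorithm into a small number of products, each of controlled size. Section 4 applies this decomposition to polynomial multiplication, to positive definite determinants and to $f_n$. Section 5 shows that, beyond martingale-inducing DAGs, a determinant algorithm can be fast, accurate and free of drift.

## 2. Preliminaries

Throughout, $c$ and $C$ denote positive absolute constants that may change from one statement to the next. We do not optimize them.

A *sum-product algorithm* is a DAG whose leaves are inputs $x_1,\dots,x_N$ or exact real constants, and whose $s$ other nodes are binary operations in $\{+,-,\times\}$. The operations are numbered in their order of execution. The result of operation $v$ is multiplied by $1+\delta_v$, with $|\delta_v|\le u$. The computed result is thus a polynomial $\hat z=F(x,\delta)$. We write $z(x)=F(x,0)$ for the exact result and $y_v(x)$ for the exact value of node $v$. The *sensitivity* to operation $v$ is
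$$w_v(x)=\frac{\partial F}{\partial\delta_v}(x,0).$$

The algorithm is *martingale-inducing* if the two operands of every multiplication depend on no common operation. A node is considered to depend on itself.

A *parse tree* of a node is obtained by unfolding the DAG from that node, keeping both operands of each multiplication and one operand of each addition or subtraction. Its weight is the signed product of its leaves. The value of a node is the sum of the weights of its parse trees. To obtain $F$, one multiplies each weight by $1+\delta_v$ for each occurrence of an operation $v$ in the tree.

The *formal degree* is the largest number of input leaves in a parse tree of the output. It bounds the degrees of $z$ and of every $w_v$. If no operation occurs more than $\Delta$ times in a parse tree, the formal degree is at most $1+s\Delta$. In a martingale-inducing DAG we have $\Delta\le1$, since two occurrences of an operation would lie on the two sides of a multiplication. So $F$ is multi-linear in $\delta$, and the formal degree is at most $s+1$.

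Let $\bar z$ be the sum of the absolute weights of the parse trees of the output. The recursion of [4] gives $\mathcal K=\bar z/|z|$.

**Definition 2.1.** Let $f$ be a polynomial that is positive on a compact set $X$. An algorithm *evaluates $f$ on $X$* if $|z-f|\le f/2$ on $X$. Its *amplification* is
$$W=\max_{x\in X}\ \max_{v\text{ multiplication}}\frac{|w_v(x)|}{f(x)}.$$

The algorithm need not compute $f$ exactly, so truncated iterations are allowed.

**Hypothesis 2.2.** For every operation, $\mathbb E[\delta_v\mid\delta_1,\dots,\delta_{v-1}]=0$. For every multiplication, $\mathbb E[\delta_v^2\mid\delta_1,\dots,\delta_{v-1}]\ge\sigma^2>0$.

Independent errors uniform on $[-u,u]$ satisfy this hypothesis with $\sigma=u/\sqrt3$. Additions and subtractions may be exact.

**Lemma 2.3.** *In a martingale-inducing DAG, $|w_v|\le\bar z$ for every operation $v$. Under Hypothesis 2.2,*
$$\mathbb E(\hat z-f)^2\ge(z-f)^2+\sigma^2\sum_{v\text{ multiplication}}w_v^2. \tag{2.1}$$

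*Proof.* The sensitivity $w_v$ is the total weight of the parse trees that contain $v$, which gives the first claim. By multi-linearity,
$$\hat z-z=\sum_v\delta_vP_v,\qquad P_v=\frac{\partial F}{\partial\delta_v}(x,\delta_1,\dots,\delta_{v-1},0,\dots,0).$$
The terms of this sum are martingale increments, so they are centered and orthogonal. Every non-constant multi-linear monomial in the errors has mean zero, so $\mathbb EP_v=w_v$. For a multiplication, $\mathbb E(\delta_vP_v)^2\ge\sigma^2\,\mathbb EP_v^2\ge\sigma^2w_v^2$. ∎

Thus, if a martingale-inducing DAG evaluates $f$ on $X$, there is a point of $X$ where $\mathcal K\ge 2W/3$. Under Hypothesis 2.2, the root mean square relative error at that point is at least $\sigma W$.

**Remark 2.4.** The usual SR mode, called SR-nearness in [4], is mean independent. It commits no error on a representable product, so it need not satisfy the variance condition. We do not claim a lower bound on its actual error. The lower bounds on $\mathcal K$ hold regardless. Moreover, any analysis of SR-nearness that uses only mean independence and $|\delta_v|\le u$ also covers uniform errors, and is therefore subject to (2.1).

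## 3. Balanced products in sum-product computation graphs

In this section, $f$ is homogeneous of degree $d\ge2$. We write $g^{[i]}$ for the homogeneous component of degree $i$ of a polynomial $g$. We first express $z^{[d]}$ as a sum of products of polynomials of degree at most $d/2$. We then bound each product in terms of the amplification.

### 3.1. Cutting the parse trees

Consider a multiplication $v$ with operands $v'$ and $v''$. Let $q_v(x)$ be the derivative of the output with respect to the value of node $v$, in exact arithmetic. Then
$$w_v=y_{v'}\,y_{v''}\,q_v .$$
The following identity is a form of the balanced cut used in depth reduction [12, 22].

**Lemma 3.1.** *For every sum-product algorithm,*
$$z^{[d]}=\sum_{v\text{ multiplication}}\ \sum_{\substack{1\le i,j\le d/2\\ i+j>d/2}}y_{v'}^{[i]}\;y_{v''}^{[j]}\;q_v^{[d-i-j]}. \tag{3.1}$$
*There are at most $sd^2/4$ terms, and each factor has degree at most $d/2$.*

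*Proof.* The component $z^{[d]}$ is the total weight of the parse trees with $d$ input leaves. In such a tree, the nodes with more than $d/2$ input leaves below them form a path from the root. The last node of this path is neither a leaf nor an addition or subtraction. It is therefore an occurrence of a multiplication $v$, whose subtrees have $i,j\le d/2$ input leaves, with $i+j>d/2$.

Cutting there produces a parse tree of $v'$, a parse tree of $v''$, and a parse tree of the output in which one occurrence of $v$ is left unexpanded. This correspondence is a bijection. By the product rule, the weights of the trees of the third kind sum to $q_v$. ∎

### 3.2. Bounding the products

Accuracy controls the product $y_{v'}y_{v''}q_v$, whereas (3.1) involves components of its three factors. General inequalities for factors of polynomials lose a quantity exponential in the formal degree, which may be far larger than $d$. The key step is to avoid this loss by using accuracy along a ray.

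For a univariate polynomial $p(\tau)=a\prod_j(\tau-\zeta_j)$, set
$$\langle p\rangle=|a|\prod_j(1+|\zeta_j|).$$
This quantity is multiplicative. It bounds the sum of the absolute values of the coefficients of $p$, and hence $\max_{[-1,1]}|p|$.

**Lemma 3.2.** *Let $D\ge d$ be an integer and $\Lambda=102D^3$. Suppose that $\deg p\le D$ and $|p(\tau)|\le\tau^d$ on $[1/\Lambda,\Lambda]$. Then $\langle p\rangle\le5$, and the coefficient of $\tau^d$ in $p$ has absolute value at most $3/2$.*

*Proof.* See Appendix A. ∎

**Theorem 3.3.** *Consider a sum-product algorithm with $s$ operations and formal degree at most $D$, where $D\ge d$. Suppose that it evaluates $f$ on $X$ with amplification $W$. Let $x$ be a point such that, for some $t>0$, the set $X$ contains $\tau tx$ for all $\tau\in[1/\Lambda,\Lambda]$. Then every term $G$ of (3.1) satisfies*
$$|G(x)|\le5Wf(x), \tag{3.2}$$
*and at least one term satisfies*
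$$G(x)\ge\frac{f(x)}{sd^2}. \tag{3.3}$$

*Proof.* Both inequalities are homogeneous, so we may take $t=1$. The polynomial $\tau\mapsto w_v(\tau x)$ has degree at most $D$ and is bounded by $Wf(x)\tau^d$ on $[1/\Lambda,\Lambda]$. By Lemma 3.2 and multiplicativity,
$$\langle y_{v'}(\tau x)\rangle\,\langle y_{v''}(\tau x)\rangle\,\langle q_v(\tau x)\rangle\le5Wf(x).$$
The three factors of $G(x)$ are coefficients of these three polynomials in $\tau$. This proves (3.2).

Next, $z(\tau x)-\tau^df(x)$ is bounded by $\frac12f(x)\tau^d$ on the same interval. Lemma 3.2 gives $|z^{[d]}(x)-f(x)|\le\frac34f(x)$. The terms of (3.1) thus sum to at least $f(x)/4$, which proves (3.3). ∎

For $X=[1,R]^N$, the choice $t=\Lambda/\varepsilon$ shows that the theorem applies to every
$$x\in[\varepsilon,2]^N,\qquad\text{where }\varepsilon=2\Lambda^2/R. \tag{3.4}$$

All polynomials now have degree at most $d$, so the following classical type of estimate is sufficient. We write $g_\alpha$ for the coefficient of $x^\alpha$ in $g$.

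**Lemma 3.4.**

*(a) Every univariate polynomial satisfies $\langle p\rangle\le4^{\deg p}\max_{[-1,1]}|p|$.*

*(b) Let $B=\prod_e[r_e,2r_e]$ with all $r_e>0$, and let $\deg g+\deg h\le d$. Then, for all $\alpha$ and $\beta$,*
$$|g_\alpha h_\beta|\,r^{\alpha+\beta}\le C^d\max_B|gh|.$$

*Proof.* See Appendix A. ∎

## 4. Lower bounds using the decomposition

We apply Theorem 3.3 to three problems. Each time, (3.3) forces a product to be large at certain points. Its factored form then forces it to be large at a point where $f$ is small, and (3.2) bounds $W$ from below.

### 4.1. Polynomial multiplication

The schoolbook product has $\mathcal K=1$ on positive data, while the Karatsuba product does not [4]. The next result, in the spirit of [18], shows that no fast algorithm has a bounded $\mathcal K$ on positive data.

**Theorem 4.1.** *Let a martingale-inducing DAG with $s$ operations compute exactly all coefficients $r_k=\sum_{i+j=k}a_ib_j$, where $0\le i,j<n$. Suppose that it has fewer than $n^2/2$ multiplications. If $R\ge Cs^6$, then some coefficient has amplification at least $R/(Cns^7)$ on $[1,R]^{2n}$.*

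*Proof.* Take $D=s+1$ and $\varepsilon\le1$ as in (3.4), and let $W$ be the largest amplification of a coefficient. For $d=2$, identity (3.1) reads $r_k=\sum_v\lambda_{vk}g_vh_v$. The $\lambda_{vk}$ are constants, and the linear forms $g_v,h_v$ do not depend on $k$.

The monomial $a_ib_j$ has coefficient $1$ in $r_{i+j}$. So there are a multiplication $v$ and an ordering $(g,h)$ of its two forms such that $|\lambda_{v,i+j}\,g_{a_i}h_{b_j}|\ge1/(2s)$. There are fewer than $n^2$ such choices, so two distinct pairs $(i,j)$ and $(i',j')$ share one. By symmetry, assume $j\ne j'$. Exchanging two factors gives
$$|\lambda_{v,i+j}\,g_{a_i}h_{b_{j'}}|\cdot|\lambda_{v,i'+j'}\,g_{a_{i'}}h_{b_j}|\ge\frac1{4s^2}.$$
Consider the box where $a_i,b_{j'}\in[1,2]$ and all other inputs lie in $[\varepsilon,2\varepsilon]$. On it, $r_{i+j}\le4n\varepsilon$. By (3.2) and Lemma 3.4(b), the first factor above is at most $CWn\varepsilon$. The same holds for the second. Hence $W\ge1/(Cns\varepsilon)$. ∎

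### 4.2. Determinant of a positive definite matrix

Let $X_\kappa$ be the set of real symmetric $n\times n$ matrices with spectrum in $[1,\kappa]$. On this set, the determinant has normwise relative condition number at most $n\kappa$.

**Theorem 4.2.** *Let $D\ge n\ge2$ and $\kappa\ge CD^6$. Every sum-product algorithm with $s$ operations and formal degree at most $D$ that evaluates the determinant on $X_\kappa$ has*
$$W\ge\frac1s\left(\frac{\kappa}{CD^6}\right)^{n/2}.$$

*Proof.* Let $\varepsilon=2\Lambda^2/\kappa\le1/4$ and $k=\lfloor n/2\rfloor$. As in (3.4), Theorem 3.3 applies to every symmetric matrix with spectrum in $[\varepsilon,2]$. By (3.3), some term $G=g_1g_2g_3$, with $\deg g_l\le k$, satisfies
$$G\big((1+\varepsilon)I\big)\ge\frac1{sn^2}.$$

We first show that each factor is large near a matrix of rank at most $k$. On $\{0,1\}^n$, the function $\lambda\mapsto g_l(\varepsilon I+\operatorname{diag}\lambda)$ agrees with a multi-linear polynomial of degree at most $k$. Its coefficient indexed by a set $S$ is a signed sum of its $2^{|S|}$ values at the vectors supported in $S$. Its value at $(1,\dots,1)$ is therefore a signed sum of at most $3^n$ values at vectors with at most $k$ ones. Hence there is an $n\times k$ matrix $Y_l$ with $\|Y_l\|_2\le1$ and
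$$|g_l(\varepsilon I+Y_lY_l^T)|\ge3^{-n}\,\big|g_l\big((1+\varepsilon)I\big)\big|.$$

We now make the three factors large at the same matrix. Let $Y(\tau)$ be the quadratic interpolant of $Y_1,Y_2,Y_3$ at $\tau=-1,0,1$, and set
$$A(\tau)=\varepsilon I+Y(\tau)Y(\tau)^T.$$
On $[-1,1]$ we have $\|Y(\tau)\|_2\le5/4$. So $A(\tau)$ has spectrum in $[\varepsilon,2]$, and at least $n-k$ of its eigenvalues equal $\varepsilon$. It follows that $\det A(\tau)\le(2\varepsilon)^{n/2}$.

The polynomial $G(A(\tau))$ has degree at most $4n$. Lemma 3.4(a) and (3.2) give
$$\frac{27^{-n}}{sn^2}\le\prod_{l=1}^3\langle g_l(A(\tau))\rangle=\langle G(A(\tau))\rangle\le4^{4n}\cdot5W(2\varepsilon)^{n/2}.$$
Substituting the value of $\varepsilon$ proves the claim. ∎

For a martingale-inducing DAG we may take $D=s+n$. Lemma 2.3 then gives the following.

**Corollary 4.3.** *Let a martingale-inducing DAG with $s$ operations evaluate the determinant on $X_\kappa$, where $n\ge2$ and $\kappa\ge C(s+n)^{14}$. Then $W\ge\kappa^{n/4}$, and $\mathcal K\ge\frac23\kappa^{n/4}$ at some matrix of $X_\kappa$. Under Hypothesis 2.2, the root mean square relative error at that matrix is at least $\kappa^{n/4}\sigma$.*

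Theorem 4.2 also covers the algorithms of Berkowitz [1], of Mahajan and Vinay [15], and of Faddeev and LeVerrier, since their size and formal degree are polynomial. No variant that keeps both properties can remove their instability.

### 4.3. Determinant of an M-matrix

The previous problem becomes ill-conditioned as $\kappa$ grows. We now turn to a problem that is well-conditioned on all positive data.

The inputs are $N=n^2$ weights $x_{ij}$, for $1\le i\le n$, $0\le j\le n$ and $j\ne i$. We view $x_{ij}$ as the weight of an edge with *tail* $i$ and head $j$. Define the $n\times n$ matrix $A$ by $A_{ij}=-x_{ij}$ for $i\neq j$ and $A_{ii}=\sum_jx_{ij}$. Its row sums are the $x_{i0}$. By the matrix-tree theorem,
$$f_n(x)=\det A=\sum_T\prod_{i=1}^nx_{i,T(i)}.$$
The sum runs over the $(n+1)^{n-1}$ *arborescences*, that is, the maps $T:\{1,\dots,n\}\to\{0,\dots,n\}$ with no cycle. Since $f_n$ is homogeneous with non-negative coefficients, its componentwise relative condition number is $n$.

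**Theorem 4.4.** *Let $D\ge n\ge2$, $R\ge D^C$ and $sn^3\le e^{n/2048}$. Every sum-product algorithm with $s$ operations and formal degree at most $D$ that evaluates $f_n$ on $[1,R]^N$ has $W\ge R^{n/300}$.*

In the subtraction-free argument of [13], a single cycle of length two in a product gives a contradiction. Here unwanted monomials may cancel, and we need a number of cycles proportional to $n$. For $V\subset\{1,\dots,n\}$, let $V^c$ be its complement in $\{1,\dots,n\}$, and set
$$Z(T,T')=\#\{(i,j)\in V\times V^c:\ T(i)=j,\ T'(j)=i\}.$$

**Lemma 4.5.** *Let $n/4\le|V|\le n/2$. Let $\mathcal T$ contain a fraction $\mu>0$ of all maps $\{1,\dots,n\}\to\{0,\dots,n\}$. Then there are $T,T'\in\mathcal T$ such that*
$$Z(T,T')\ge\frac n{16}-\sqrt{2n\ln(1/\mu)}.$$

*Proof.* See Appendix B. ∎

*Proof of Theorem 4.4.* Take $\varepsilon<1$ as in (3.4). Write each term of (3.1) as $gh$, where $g$ is a factor of largest degree and $h$ is the product of the other two. Then $n/3\le\deg g\le n/2$.

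*Step 1: monomials far from an arborescence have small coefficients.* We identify an exponent vector $\gamma$ with a multiset of edges. Call a non-empty subset of $\{1,\dots,n\}$ *closed* if no edge of $\gamma$ leaves it. Let $\operatorname{def}(\gamma)$ be the largest number of pairwise disjoint closed sets. Every arborescence has an edge leaving each of these sets, so it has at least $\operatorname{def}(\gamma)$ edges outside $\gamma$.

Consider the box where $x_e\in[1,2]$ for the edges of $\gamma$ and $x_e\in[\varepsilon,2\varepsilon]$ for the others. On it, $f_n\le(4n)^n\varepsilon^{\operatorname{def}(\gamma)}$. Taking $\gamma=\alpha+\beta$ in (3.2) and Lemma 3.4(b), we obtain, for every term $gh$,
$$|g_\alpha h_\beta|\le W(C_1n)^n\,\varepsilon^{\operatorname{def}(\alpha+\beta)}, \tag{4.1}$$
with an absolute constant $C_1$.

*Step 2: each arborescence requires a large coefficient.* Given an arborescence $T$, apply (3.3) at the point with weight $1$ on the edges of $T$ and $\varepsilon$ elsewhere. There $f_n\ge1$. A product $gh$ expands into at most $N^n=n^{2n}$ pairs of monomials. So we can assign to $T$ a term $gh$ and exponents $\alpha_T,\beta_T$ such that
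$$|g_{\alpha_T}h_{\beta_T}|\,\varepsilon^{e_T}\ge\frac1{sn^{2n+2}}. \tag{4.2}$$
Here $e_T$ counts, with multiplicity, the edges of $\alpha_T+\beta_T$ that are not in $T$.

Define the real number $k$ by
$$\varepsilon^{-k}=W(C_1n)^n\,sn^{2n+2}. \tag{4.3}$$
Comparing (4.1) and (4.2) gives
$$e_T\le k,\qquad\operatorname{def}(\alpha_T+\beta_T)\le k. \tag{4.4}$$

Let $\mathcal T$ be a largest family of arborescences assigned to the same term $gh$. Arborescences form a fraction $1/(n+1)$ of all maps, and there are at most $sn^2/4$ terms. So $\mathcal T$ has density $\mu\ge1/(sn^3)\ge e^{-n/2048}$. For $T,T'\in\mathcal T$,
$$|g_{\alpha_T}h_{\beta_{T'}}|\,|g_{\alpha_{T'}}h_{\beta_T}|=|g_{\alpha_T}h_{\beta_T}|\,|g_{\alpha_{T'}}h_{\beta_{T'}}|.$$
Bounding the left side by (4.1) and the right side by (4.2) yields
$$\operatorname{def}(\alpha_T+\beta_{T'})\le2k. \tag{4.5}$$
We claim that $k\ge n/288$. To prove it, we may assume $k\le n/12$.

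*Step 3: the members of $\mathcal T$ split the vertices in almost the same way.* Call a vertex of $\{1,\dots,n\}$ a *sink* of $\gamma$ if it is the tail of no edge of $\gamma$. A sink forms a closed set, so there are at most $\operatorname{def}(\gamma)$ sinks.

Fix $T_0\in\mathcal T$. Let $V$ and $V'$ be the sets of tails of $\alpha_{T_0}$ and $\beta_{T_0}$. We have $|V|\le\deg g$ and $|V'|\le n-\deg g$, and (4.4) gives $|V\cup V'|\ge n-k$. Hence
$$|V\cap V'|\le k,\qquad n/4\le n/3-k\le|V|\le n/2.$$

Let $T,T'\in\mathcal T$. By (4.5) for the pair $(T,T_0)$, all but at most $2k$ vertices outside $V'$ are tails of $\alpha_T$. So all but at most $3k$ vertices of $V$ are tails of $\alpha_T$. Since $e_T\le k$, the edge $(i,T(i))$ belongs to $\alpha_T$ for all but at most $4k$ vertices $i\in V$. In the same way, (4.5) for $(T_0,T')$ shows that $(j,T'(j))$ belongs to $\beta_{T'}$ for all but at most $3k$ vertices $j\in V^c$.

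*Step 4: counting cycles.* By Step 3, the multiset $\gamma=\alpha_T+\beta_{T'}$ contains at least $Z(T,T')-7k$ disjoint cycles of length two. Such a cycle is closed unless one of its vertices has out-degree at least two in $\gamma$. Since $\gamma$ has exactly $n$ edges, there are at least as many sinks as vertices of out-degree at least two. Counting the closed cycles together with the sinks gives
$$\operatorname{def}(\gamma)\ge Z(T,T')-7k.$$
By (4.5), $Z(T,T')\le9k$ for all $T,T'\in\mathcal T$. Lemma 4.5 provides a pair with $Z(T,T')\ge n/32$. This proves the claim.

Finally, (4.3) and $s\le e^n$ give
$$W\ge\left(\frac R{2\Lambda^2}\right)^{n/288}(C_2n)^{-3n},$$
with an absolute constant $C_2$. This is at least $R^{n/300}$ when $R\ge D^C$ and $C$ is large enough. ∎

Letting $R\to\infty$ shows that every sum-product algorithm for $f_n$ with bounded amplification on all positive data has exponential size, whatever its formal degree. For multi-linear errors, we obtain our main result.

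**Theorem 4.6.** *Let $n\ge C$ and $R\ge n^C$. Suppose that, under Hypothesis 2.2, a martingale-inducing DAG with $s$ operations satisfies $\mathbb E(\hat z-f_n)^2\le f_n^2/4$ on $[1,R]^N$. Then*
$$s\ge2^{cn},\qquad\text{or}\qquad s\ge R^c,\qquad\text{or}\qquad\log_2(1/\sigma)\ge c\,n\log_2R.$$

*Proof.* By (2.1), the algorithm evaluates $f_n$ and has $W\le1/(2\sigma)$. Suppose that the first two alternatives fail. For $c$ small and $C$ large, Theorem 4.4 then applies with $D=s+n$. It gives $1/\sigma\ge R^{n/300}$. ∎

None of the three alternatives can be improved beyond the value of $c$.

**Theorem 4.7.** *Let $n\ge2$ and $R\ge1$. For each row of Table 1, there is a sum-product algorithm with the stated number of operations whose relative error for $f_n$ on $[1,R]^N$ is at most $1/2$. This holds for all errors $|\delta_v|\le u$, once $\log_2(1/u)$ reaches the stated number of bits. The first three algorithms are martingale-inducing.*

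*Proof.* See Appendix C. ∎

For example, take $R=2^n$. With non-linear errors, $O(n^3)$ additions, subtractions and multiplications suffice at a precision of $O(\log n)$ bits. With multi-linear errors and under Hypothesis 2.2, $2^{\Omega(n)}$ operations are necessary at every precision of $o(n^2)$ bits.

## 5. Zero drift with non-linear errors

Allowing errors of moderately higher degree does not remove the obstacle. Indeed, Theorems 4.2 and 4.4 apply with $D=n+s\Delta$ when each error has formal degree at most $\Delta$. One might conclude that a fast and accurate determinant algorithm must have a drift. We show that this is not so.

Let $\Psi_k$ be the error of the result when the first $k$ operations are rounded and the others are exact. The algorithm has *zero drift* if $(\Psi_k)$ is a martingale, that is, if the predictable part of its Doob–Meyer decomposition vanishes. An error on which the exact continuation does not depend creates no drift, however non-linearly it is used. We therefore confine the non-linear work to the computation of a preconditioner. Similar preconditioning is used in verified determinant computation [20].

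The algorithm has three steps.

1. Apply Gaussian elimination to $A$, with any pivoting strategy. This gives a permutation matrix $P$ and computed factors $L$ and $U$, with $L$ unit lower triangular. Replace any zero pivot by a non-zero floating-point number.

2. Compute $n$ separate copies $H_1,\dots,H_n$ of $H=U^{-1}L^{-1}(PA-LU)$. For each copy, form the residual again and apply substitution.

3. Starting from $M_0=I$, run the Faddeev–LeVerrier recurrence
$$N_k=H_kM_{k-1},\qquad e_k=\frac{\operatorname{tr}N_k}k,\qquad M_k=e_kI-N_k, \tag{5.1}$$
for $k=1,\dots,n$. Return $\det(P)\,\big(\prod_iU_{ii}\big)(1+e_1+\dots+e_n)$.

We write $\kappa_1(A)=\|A\|_1\|A^{-1}\|_1$.

**Theorem 5.1.** *Assume that there is no overflow or underflow and that $1,\dots,n$ are floating-point numbers. The algorithm uses $O(n^4)$ operations. Under SR-nearness, for every floating-point matrix $A$, it has zero drift and $\mathbb E\hat z=\det A$.*

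*Suppose moreover that $A$ is non-singular, that no pivot was replaced, and that $\||L||U|\|_1\le\rho\|A\|_1$, with $\rho\ge1$ and $n^2\rho\,\kappa_1(A)\,u\le c$. Then*
$$\frac{|\hat z-\det A|}{|\det A|}\le Cn^2\rho\,\kappa_1(A)\,u.$$

*Proof.* Each copy $H_k$ and each step of (5.1) costs $O(n^3)$ operations.

In exact arithmetic, $e_k$ is the $k$-th elementary symmetric function of the eigenvalues of $H$. Thus $1+\sum_ke_k=\det(I+H)$. Since $PA=LU(I+H)$, exact execution of steps 2 and 3 returns $\det A$ for every outcome of step 1. Hence $\Psi_k=0$ throughout step 1.

Now condition on step 1, so that $L$ and $U$ become exact data. The divisions by $U_{ii}$ and by $k$ are multiplications by exact constants. A multiplication with no exact operand either combines entries of $H_k$ and $M_{k-1}$ or is the final product. In both cases, the operands depend on disjoint operations. So steps 2 and 3 form a martingale-inducing DAG. By mean independence [3], their error is a martingale, as in the proof of Lemma 2.3.

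For the error bound, we use two standard results [11, Theorems 9.3 and 8.5]. The computed factors satisfy $|PA-LU|\le Cnu|L||U|$. Substitution solves exactly a triangular system whose entries are perturbed by a relative amount at most $Cnu$.

The exact residual and each computed residual thus have $1$-norm at most $Cn\rho u\|A\|_1$. Each column of a computed copy $\hat H_k$ solves a system whose matrix lies within $Cn\rho u\|A\|_1$ of $PA$. The inverse of that matrix has norm at most $2\|A^{-1}\|_1$, and so does $(LU)^{-1}$. Hence $\|H\|_1$ and all $\|\hat H_k\|_1$ are at most
$$\eta=Cn\rho\,\kappa_1(A)\,u.$$
Induction on (5.1) bounds $\|\hat M_k\|_1$ and $|\hat e_k|$ by $(Cn\eta)^k$. The exact and computed values of $1+\sum_ke_k$ are therefore both $1+O(n\eta)$. The remaining multiplications add a relative error $O(nu)$. ∎

This is the order of the bound that the backward error of step 1 gives for the product of the pivots. The correction removes the bias and keeps that guarantee.

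## 6. Conclusion

Martingale-inducing DAGs have the same power as general arithmetic circuits, up to polynomial factors, for polynomials of polynomially bounded degree. We have shown that this equivalence fails once accuracy is required. In the probabilistic model of Hypothesis 2.2, multi-linear errors can cost an exponential factor on a well-conditioned problem. For the M-matrix determinant, we determined the trade-off between operations, data range and precision up to the constants in the exponents.

The algorithm of Section 5 shows that zero drift is a weaker requirement than multi-linearity, and that it is compatible with accuracy. It would be useful to know which other problems admit such algorithms, and whether the cost for the determinant can be reduced to $O(n^3)$. Our lower bounds do not cover algorithms with divisions or branches.

## Appendix A. Polynomial inequalities

The proofs combine two classical tools: the Bernstein–Walsh argument, and Mahler's use of Jensen's formula to bound factors.

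*Proof of Lemma 3.2.* We first extend the hypothesis to a complex annulus. Set
$$\ell=\Lambda+\Lambda^{-1}-2\ge100D^3,\qquad \xi(\tau)=1-\frac{2(\tau+\tau^{-1}-2)}\ell.$$
For complex $\tau$, we have $\xi(\tau)\in[-1,1]$ exactly when $\tau\in[1/\Lambda,\Lambda]$. Outside this interval, let $\omega(\tau)$ be the solution of $\omega+\omega^{-1}=2\xi(\tau)$ with $|\omega|>1$. This function is meromorphic, with simple poles at $0$ and $\infty$, and $|\omega|\to1$ as $\tau$ approaches the interval.

The function $p(\tau)\tau^{-d}$ has poles of order at most $D$ at $0$ and $\infty$. So $p(\tau)\tau^{-d}\omega(\tau)^{-D}$ is holomorphic on the Riemann sphere minus the interval. By the maximum principle,
$$|p(\tau)|\le|\tau|^d|\omega(\tau)|^D.$$
For $1/D\le|\tau|\le D$,
$$1+\frac{(\ln|\omega|)^2}2\le\cosh\ln|\omega|=\frac{|\xi-1|+|\xi+1|}2\le1+|\xi-1|\le1+\frac{8D}\ell.$$
Hence $D\ln|\omega|\le0.4$, and
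$$|p(\tau)|\le\tfrac32|\tau|^d\qquad\text{for }1/D\le|\tau|\le D.$$
Cauchy's inequality on the unit circle now bounds the coefficient of $\tau^d$ by $3/2$.

Write $p=a\prod_j(\tau-\zeta_j)$. For $r=D$ and $r=1/D$, Jensen's formula gives
$$|a|\prod_j\max(r,|\zeta_j|)\le\tfrac32r^d. \tag{A.1}$$
For every $b\ge0$,
$$1+b\le\Big(1+\frac1D\Big)\sqrt{\max(D,b)\,\max(1/D,b)}.$$
This is immediate for $b\le1/D$ and for $b\ge D$. In between, it reduces to $b^{1/2}+b^{-1/2}\le D^{1/2}+D^{-1/2}$. Apply it to each $b=|\zeta_j|$ and take the geometric mean of the two cases of (A.1). The powers of $r$ cancel, and $\langle p\rangle\le\frac32(1+1/D)^D\le5$. ∎

*Proof of Lemma 3.4.* (a) Write a root as $\zeta=(\omega+\omega^{-1})/2$ with $|\omega|\ge1$. Then
$$|\cos\theta-\zeta|=\tfrac12|e^{i\theta}-\omega|\,|e^{i\theta}-\omega^{-1}|.$$
By Jensen's formula, the geometric mean of this quantity over $\theta$ is $|\omega|/2\ge(1+|\zeta|)/4$. Multiplying over the roots shows that the geometric mean of $|p(\cos\theta)|$ is at least $4^{-\deg p}\langle p\rangle$.

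(b) Rescale so that $B=[1,2]^N$, and let $\|\cdot\|$ denote the maximum modulus on $B$. Apply (a) on the segment that joins a maximizer of $|g|$ to a maximizer of $|h|$. By multiplicativity of $\langle\cdot\rangle$, we get $\|g\|\,\|h\|\le4^d\|gh\|$.

It remains to bound the coefficients. By (a), a polynomial $p$ of degree at most $k$ satisfies $|p(\tau)|\le(4|\tau|)^k\max_{[-1,1]}|p|$ for complex $|\tau|\ge1$. Let $b$ be the center of $B$, and let $\zeta$ lie in the closed unit polydisc. The polynomial
$$Q(\tau,\tau')=g\Big(b+\tau\,\frac{\operatorname{Re}\zeta-b}{10}+\tau'\,\frac{\operatorname{Im}\zeta}4\Big)$$
is bounded by $\|g\|$ on $[-1,1]^2$, and $g(\zeta)=Q(10,4i)$. Applying the univariate bound in each variable gives $|g(\zeta)|\le640^{\deg g}\|g\|$. By Cauchy's inequality, the same bound holds for $|g_\alpha|$. The same argument applies to $h$, and (b) follows with $C=2560$. ∎

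## Appendix B. Cycles of length two

*Proof of Lemma 4.5.* Take independent uniform variables $\xi_{ij}$ on $[0,1]$, for $1\le i\le n$ and $0\le j\le n$. Set $\xi'_{ji}=\xi_{ij}$ for $1\le i,j\le n$, and let the $\xi'_{j0}$ be further independent uniform variables. Let $\Phi(i)$ be the position of the minimum in row $i$ of $\xi$, and define $\Phi'$ from $\xi'$ in the same way. Each of $\Phi$ and $\Phi'$ is a uniformly distributed map.

The event $\{\Phi(i)=j,\ \Phi'(j)=i\}$ says that $\xi_{ij}$ is the smallest of $2n+1$ independent variables. Hence
$$\mathbb E\,Z(\Phi,\Phi')=\frac{|V|\,|V^c|}{2n+1}\ge\frac n{16}.$$

We use the bounded differences inequality [17]. If a function $h$ of $n$ independent variables changes by at most $1$ when one variable changes, then $\mathbb P(h\le\mathbb Eh-t)\le e^{-2t^2/n}$ for $t\ge0$. Take for $h$ the Hamming distance from a uniform map to $\mathcal T$, and take $t=\mathbb Eh$. This gives $\mathbb Eh\le\sqrt{(n/2)\ln(1/\mu)}$.

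Let $T$ and $T'$ be elements of $\mathcal T$ nearest to $\Phi$ and $\Phi'$. Changing one value of either map decreases $Z$ by at most $1$. Therefore
$$\mathbb E\,Z(T,T')\ge\frac n{16}-2\,\mathbb Eh\ge\frac n{16}-\sqrt{2n\ln(1/\mu)},$$
and some outcome attains this bound. ∎

## Appendix C. The algorithms of Table 1

*Proof of Theorem 4.7.* If every parse tree contains at most $m$ operations, the absolute error is at most $((1+u)^m-1)\bar z$. We use this bound for the first and third rows.

*First row.* For $S\subset\{1,\dots,n\}$ and $r\in\{0,\dots,n\}\setminus S$, let $Q(S,r)$ be the total weight of the arborescences on $S\cup\{r\}$ with root $r$. Then $Q(\emptyset,r)=1$ and $f_n=Q(\{1,\dots,n\},0)$. Separating the branch that contains $\min S$ gives
$$Q(S,r)=\sum_{\substack{S'\subset S\\ \min S\in S'}}\ \sum_{i\in S'}x_{ir}\,Q(S'\setminus\{i\},i)\,Q(S\setminus S',r).$$
This recursion uses $O(n^23^n)$ operations. The two recursive factors involve disjoint vertex sets, so they depend on disjoint operations. With pairwise summation, $m=O(n^2)$. There is no subtraction, so $\bar z=f_n$, and $u\le c/n^2$ suffices.

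*Second row.* Let $B=I-A/(2nR)$. Its entries are non-negative, its diagonal entries are at least $1/2$, and its row sums are at most $1-1/(2nR)$. Thus
$$f_n=(2nR)^ne^{-y},\qquad y=\sum_{k\ge1}\frac{\operatorname{tr}B^k}k\le n\ln(2nR).$$
Let $J=\lceil400n^4R^2\rceil$, and let $y_J$ be the sum of the first $J$ terms. Then
$$0\le y-y_J\le2n^2R\,e^{-J/(2nR)}\le0.01,\qquad y^2/J\le0.01.$$
So $(2nR)^n(1-y_J/J)^J$ approximates $f_n$ with relative error below $0.03$.

Compute each of the $J$ factors separately, and use a newly computed copy of $B$ in each matrix product. The resulting DAG is martingale-inducing and has $(nR)^{O(1)}$ operations. The entries of $B$ have relative error $O(nu)$, and $y_J$ is obtained from them without subtraction. Since $y_J/J\le1/2$, the subtraction $1-y_J/J$ does not amplify relative errors. The total relative rounding error is therefore $(nR)^{O(1)}u$, and $u\le(nR)^{-C}$ suffices.

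*Third row.* Run (5.1) with newly computed copies of $A$ in place of the $H_k$, treating $1/k$ as a constant, and return $e_n=\det A$. This DAG is martingale-inducing, with $O(n^4)$ operations and $m=O(n^2)$. Since $\|A\|_\infty\le2nR$, induction gives $\bar z\le(4n^2R)^n$. As $f_n\ge1$, it suffices that $u\le(nR)^{-Cn}$.

*Fourth row.* We use the subtraction-free elimination of [9, 10], and analyze it as in [19]. The Schur complement formula gives $f_n(x)=p\,f_{n-1}(x')$, where
$$p=\sum_{j=0}^{n-1}x_{nj},\qquad x'_{ij}=x_{ij}+\frac{x_{in}x_{nj}}p.$$
This step decreases no weight and increases no sum $\sum_jx_{ij}$.

We replace $1/p$ by the Newton iteration $t\leftarrow t(2-pt)$, started at $t=1/(4nR)$. Suppose that the computed pivot $p$ lies in $[1/4,4nR]$. With rounding errors, $\theta=pt$ evolves as
$$\theta'=\theta(2-\theta)(1+O(u)).$$
It stays in $(0,1.1]$, and it grows by a factor of at least $1.4$ while $\theta\le1/2$. Afterwards, $|1-\theta'|\le(1-\theta)^2+O(u)$. Let $\eta=c_1/n^2$, with $c_1$ a small constant, and let $u\le c\eta/n$. Then $O(\log(nR))$ iterations give $|1-\theta|\le\eta$.

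Each elimination step thus computes $p$ and all $x'_{ij}$, from its current data, with relative error $O(\eta)$. By induction, the weights stay above $1/2$ and the sums $\sum_jx_{ij}$ stay below $2nR$. This justifies the assumed range of the pivots.

Each $f_k$ is homogeneous of degree $k$ with non-negative coefficients. So one step changes the product of the pivots and the remaining determinant by a factor $1+O(n\eta)$. After $n$ steps, the relative error is $O(n^2\eta)\le1/2$. The algorithm uses $O(n^3+n\log R)$ operations, and $u\le c/n^3$ suffices. ∎
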